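# Probabilistic decision lists need nearly exhaustive search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic decision list on $n$ binary features can be learned from polynomially many examples by searching through all lists, in time $2^{O(n\log n)}$. Kearns and Schapire (1994) found an efficient algorithm for lists whose probabilities are suitably ordered and left the general case open. We show that, in general, little can be saved over exhaustive search. Every statistical query learner with inverse polynomial tolerance needs $2^{n/\operatorname{polylog} n}$ queries, even if the only probabilities in the list are $0$, $1/2$ and $1$. If sparse noisy linear equations have their conjectured hardness, no learner of any kind succeeds with polynomially many examples in time $2^{n^{1-\delta}}$, for any $\delta>0$. Both bounds concern correctly specified models and allow arbitrary output classifiers.

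## 1 Introduction

A probabilistic decision list is one of the simplest models of a posterior class probability. It inspects binary features in a fixed order, stops at the first test that is passed, and reports the probability attached to that test. If all these probabilities are $0$ or $1$, the list can be learned in polynomial time under every feature distribution (Rivest, 1987).

Less is known for general probabilities:

- Kearns and Schapire (1994) gave a distribution-free polynomial-time algorithm for *converging* lists, in which the distance of the probabilities from a given constant never increases along the list. They left open whether the restriction can be removed.
- Yamanishi (1992) obtained polynomial sample bounds without this restriction, but not a polynomial running time. Aiello and Mihail (1991) treated the uniform distribution.
- Lower bounds are known for related tasks. They include learning decision lists from correlational queries only (Feldman, 2008), agnostic learning of conjunctions (Daniely and Shalev-Shwartz, 2016), and optimal classification under Massart noise (Chen et al., 2020). In these results, either the learner cannot examine the feature distribution or the posterior probability need not be a list.

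This paper answers the question of Kearns and Schapire in the negative, with lower bounds that nearly match exhaustive search. Its contributions are as follows:

- We prove unconditionally that statistical query learners with tolerance $n^{-C}$ need $2^{n/(\log n)^{O(C)}}$ queries (Theorem 4.1). For fixed $C$, the exponent is optimal up to a power of $\log n$.
- We reduce the detection of sparse noisy linear equations to the learning of lists (Theorem 5.3). The reduction applies to all learners and nearly preserves the number of variables.
- We conclude, under a hardness assumption over fields of polylogarithmic size, that polynomially many examples and time $2^{n^{1-\delta}}$ do not suffice. Polynomial hardness over the binary field already excludes polynomial-time learning (Corollary 5.4).

Section 2 describes the learning problem. Section 3 contains the construction on which both lower bounds rest. Sections 4 and 5 deal with statistical query learners and general learners respectively, and Section 6 concludes. The two longer proofs are in Appendix A.

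## 2 Framework

### 2.1 Notation and setting

Logarithms are to base 2. For a function $f$ on a finite set, we write $\|f\|_1=\sum_s|f(s)|$, and $f^+,f^-\ge0$ denote its positive and negative parts.

**Assumption 2.1.** $(X,Y)$ takes values in $\{0,1\}^n\times\{-1,1\}$. There are literals $\ell_1,\dots,\ell_j$ and numbers $\eta_1,\dots,\eta_{j+1}\in[0,1]$ such that $P[Y=1\mid X]=\eta_i$, where $\ell_i$ is the first literal satisfied by $X$, and $i=j+1$ if there is none.

**Interpretation**

- A literal is a feature or its negation.
- The distribution of $X$ is arbitrary and unknown.
- The list is the exact posterior probability, so there is no misspecification.

### 2.2 Learners

**Definition 2.2.** A learner has *accuracy* $\varepsilon$ if, under every distribution satisfying Assumption 2.1, it returns with probability at least $2/3$ a classifier $h:\{0,1\}^n\to\{-1,1\}$ whose error exceeds the Bayes error by at most $\varepsilon$. Equivalently,
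$$E[Y\,h(X)]\ \ge\ E\big|E[Y\mid X]\big|-2\varepsilon. \tag{1}$$
It runs in *time* $T(n)$ if both training and a single evaluation of $h$ always stop within $T(n)$ steps.

A *statistical query learner* with tolerance $\tau$ (Kearns, 1998) receives no examples. It adaptively chooses functions $g$ with values in $[-1,1]$ and is told $E[g(X,Y)]$ up to an arbitrary error of at most $\tau$.

The classifier $h$ need not be a list. Moreover, thresholding an estimate of the posterior probability with mean squared error at most $\varepsilon^2/4$ gives a classifier satisfying (1) (Devroye et al., 1996, Theorem 2.2). Our lower bounds therefore also apply to probability estimation.

### 2.3 Exhaustive search

The following standard observation is our benchmark.

**Proposition 2.3.** Accuracy $\varepsilon$ can be achieved with $O(\varepsilon^{-2}n\log n)$ examples in time $2^{O(n\log n)}\operatorname{poly}(1/\varepsilon)$. It can also be achieved with $2^{O(n\log n)}$ statistical queries of tolerance $\varepsilon$.

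*Proof.* Thresholding the $\eta_i$ at $1/2$ shows that some ordinary decision list is a Bayes classifier. No feature needs to be tested twice, so there are $2^{O(n\log n)}$ candidates $h$. Estimate each $E[Yh(X)]$ to within $\varepsilon$, either by a query or by Hoeffding's inequality and a union bound. The candidate with the largest estimate satisfies (1). ∎

**Remark 2.4.** A nearly exponential lower bound is possible only if the amount of data is limited. A decision list is a signed sum of at most $n+1$ conjunctions. It can therefore be uniformly approximated by polynomials of degree $O(\sqrt n\log(n/\varepsilon))$ (Nisan and Szegedy, 1994). Polynomial regression (Kalai et al., 2008) then achieves accuracy $1/n$ with $2^{\sqrt n\operatorname{polylog}n}$ examples and time.

## 3 Hidden levels

In the lists we construct, the more likely class is determined by the parity of the largest of several hidden levels. We first find weights under which this parity is almost uncorrelated with every function of a few of the levels.

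### 3.1 Alternating signs

The following lemma is a version of the dual polynomial for the OR function of Špalek (2008).

**Lemma 3.1.** Let $d\ge1$ and $K=9d^2$. There is a rational-valued function $\omega$ on the subsets of $[K]=\{1,\dots,K\}$ with
$$\omega(\emptyset)=1,\qquad \sum_{I\ne\emptyset}\omega^+(I)\le\tfrac12,\qquad \sum_I\omega^-(I)\le\tfrac32,$$
such that $\sum_I\omega(I)f(I)=0$ whenever $f(I)$ depends only on $I\cap J$ for some $J$ with $|J|\le d$.

*Proof.* Let $h_0=1$ and $h_i=9i^2$ for $1\le i\le d$. Let $c_0,\dots,c_d$ be the Lagrange weights for which $g(0)=\sum_ic_i\,g(h_i)$ for all polynomials $g$ of degree at most $d$. Then $c_0=\prod_{j\ge1}h_j/(h_j-1)>0$. For $i\ge1$,
$$|c_i|=\frac1{9i^2-1}\prod_{j\in[d]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac{2\,(d!)^2}{(9i^2-1)(d-i)!\,(d+i)!}\le\frac1{4i^2}.$$
Put $\omega(\emptyset)=1$, $\omega(I)=-c_i/\binom K{h_i}$ if $|I|=h_i$, and $\omega(I)=0$ otherwise.

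A function $f$ as in the statement is a linear combination of indicators $\mathbf 1\{J'\subset I\}$ with $|J'|\le d$. Its average over the sets of size $h$ is therefore a polynomial in $h$ of degree at most $d$. This gives $\sum_I\omega(I)f(I)=0$. The positive mass on non-empty sets is at most $\sum_{i\ge1}1/(4i^2)<1/2$. Taking $f=1$ bounds the negative mass. ∎

We now apply the lemma repeatedly, each time moving the mass of the wrong sign up one level. This idea is due to Thaler (2016), and the underlying alternating function was studied by Beigel (1994). We additionally need two-sided bounds on the weights within each level.

**Proposition 3.2.** Let $\Sigma$ be finite and let $v:\Sigma\to\{0,\dots,m\}$ be onto, with $m\ge1$. Put $K=9d^2$, $M=|\Sigma|^K$ and $v(s)=\max_jv(s_j)$ for $s\in\Sigma^K$. There are functions $\Psi:\Sigma^K\to\mathbb R$ and $\varphi:\Sigma^K\to[1,3M]$ such that, with
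$$\psi(s)=(-1/2)^{v(s)}\,\varphi(s), \tag{2}$$
the following hold:

(i) $\sum_s\Psi(s)f(s)=0$ for every $f$ that depends on at most $d$ of $s_1,\dots,s_K$.

(ii) $\|\Psi-\psi\|_1\le M2^{-m}$, $\ \|\psi\|_1\ge1$ and $\|\Psi\|_1\le4M^2$.

The values of $\Psi$ and $\varphi$ are rational and can be computed in time polynomial in $M$.

*Proof.* For each $l$ fix an element of $\Sigma$ of level $l$. If $v(s)=l<m$, let $s^I$ be obtained from $s$ by writing the fixed element of level $l+1$ into the coordinates in $I$. Then $v(s^I)=l+1$ for $I\neq\emptyset$. Define linear maps $A^+$ and $A^-$ on point masses by
$$A^\pm\delta_s=\sum_{I\ne\emptyset}\omega^\pm(I)\,\delta_{s^I}.$$
Lemma 3.1, applied to $I\mapsto f(s^I)$, shows that $\delta_s+A^+\delta_s-A^-\delta_s$ has property (i).

Let $\mathbf 1_l$ be the indicator of $\{s:v(s)=l\}$ and let $M_l$ be the size of this set. Define non-negative functions $\mu_l$, supported on level $l$, by
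$$\mu_0=\mathbf 1_0,\qquad \mu_{l+1}=2^{-l-1}\mathbf 1_{l+1}+A^+\mu_l .$$
The map $A^+$ multiplies total mass by at most $1/2$. By induction,
$$2^l\|\mu_l\|_1\le M_0+\dots+M_l. \tag{3}$$
Put
$$\Psi=\sum_{l=0}^{m-1}(-1)^l\big(\mu_l+A^+\mu_l-A^-\mu_l\big),\qquad \varphi=1+\sum_{l=1}^m2^lA^-\mu_{l-1}.$$
Then (i) holds by linearity. By (3) and Lemma 3.1, $1\le\varphi\le1+3(M-1)$.

On level $0$ we have $\Psi=\psi=1$. On level $l$ with $0<l<m$,
$$\Psi=(-1)^l\big(\mu_l-A^+\mu_{l-1}+A^-\mu_{l-1}\big)=(-1)^l\big(2^{-l}+A^-\mu_{l-1}\big)=\psi.$$
On level $m$ the same computation applies, except that the term $\mu_m$ is absent. Hence $\psi-\Psi=(-1)^m\mu_m$, and (3) gives the first bound in (ii). The other two follow from $\psi=1$ on level $0$ and $|\psi|\le3M$. The recursion takes time polynomial in $M$ because $M\ge\max(2^K,m)$. ∎

### 3.2 Encoding

Let $\mathbb F$ be the field with $q$ elements, where $q$ is a power of 2. We turn random constraints into binary features by indicator coding, as is common in hardness proofs for learning (Daniely and Shalev-Shwartz, 2016; Daniely and Vardi, 2021).

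**Definition 3.3.** Fix positive integers $N,d,r,\lambda,G$ and let $K=9d^2$.

- There are $D=Kr\lambda+G$ *slots*, of which $G$ are *guards*. The others form $K$ *shares*, each consisting of $r$ groups of $\lambda$ slots.
- Slot $e$ carries a *triple* $(i_e,a_e,b_e)\in[N]\times\mathbb F^*\times\mathbb F$. Given tables $\sigma_e:[N]\to\mathbb F$, its *hidden value* is
$$u_e=a_e\,\sigma_e(i_e)+b_e.$$
We write $u=(s,z)$, where $z\in\mathbb F^G$ belongs to the guards and $s\in\Sigma^K$ to the shares, with $\Sigma=\mathbb F^{r\lambda}$.
- Let $B=\lambda(q-1)+1$ and number the elements of $[\lambda]\times\mathbb F^*$ from $1$ to $B-1$. The *rank* of a share slot is $0$ if its hidden value is $0$. Otherwise it is the number of the pair formed by its position in the group and its hidden value.
- A *selection* consists of one slot from each group of one share. Its *score* is the integer whose $r$ digits in base $B$ are the ranks of these slots. The level $v$ of a share is the largest score among its selections.
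- $X$ has one indicator feature for each guard and each possible triple. It also has one for each selection and each possible $r$-tuple of triples.

Every level from $0$ to $m=B^r-1$ occurs, and $v(0)=0$. Thus Proposition 3.2 applies, with $M=q^{Kr\lambda}$. After padding with constant features, $X$ can be given any length
$$n\ \ge\ GNq^2+K(\lambda Nq^2)^r. \tag{4}$$

**Lemma 3.4.** Fix any tables and any $\eta(0),\dots,\eta(m)\in[0,1]$. The function that equals $1/2$ if $z\ne0$ and $\eta(v(s))$ if $z=0$ is a probabilistic decision list in $X$.

*Proof.* Once the tables are fixed, each guard feature corresponds to a hidden value and each selection feature to a score. List first the guard features with non-zero hidden value, all with output $1/2$. Then list the selection features by decreasing score, with output $\eta(\text{score})$. ∎

If the triples are independent and uniform, then $u$ is uniform on $\mathbb F^D$. Also, $X$ determines the triples. Suppose that the triples and $Y$ have a joint density of the form $Q(u,y)$ relative to the uniform distribution. Then $u$ is a sufficient statistic, and
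$$E[Y\mid X]=\frac{Q(u,1)-Q(u,-1)}{Q(u,1)+Q(u,-1)}. \tag{5}$$

Let $\chi(a)=(-1)^{\operatorname{Tr}a}$, where $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$. The functions $\chi_\gamma(u)=\chi(\sum_e\gamma_eu_e)$, $\gamma\in\mathbb F^D$, form an orthonormal basis under the uniform distribution. We write $\hat f(\gamma)$ for the coefficients of $f$ in this basis. The number $|\gamma|$ of non-zero entries of $\gamma$ is its *weight*. For $R(u)=\mathbf 1\{z=0\}\,\Psi(s)$, Proposition 3.2 gives
$$\hat R(\gamma)=0\ \text{ if }|\gamma|\le d,\qquad |\hat R(\gamma)|\le4M^2q^{-D}\ \text{ for all }\gamma. \tag{6}$$

## 4 Statistical queries

**Theorem 4.1.** The following holds for all sufficiently large $n$. Let $C\ge1$, possibly depending on $n$, be such that
$$p=\frac{n}{(\log n)^{18C+24}}\ \ge\ 2 .$$
Then every statistical query learner with accuracy $1/n$ and tolerance $n^{-C}$ needs at least $2^{p-1}-1$ queries. This remains true if the learner only has to succeed on lists with values in $\{0,1/2,1\}$.

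The proof is given in Appendix A.1.

**Remark 4.2.** Some consequences and comments:

1. For every fixed $C\ge1$, Theorem 4.1 and Proposition 2.3 show that the logarithm of the query complexity is $n$, up to polylogarithmic factors.
2. The bound is still $2^{n^{1-o(1)}}$ for tolerance $n^{-o(\log n/\log\log n)}$.
3. Lists with two given values converge to the midpoint of these values, so the algorithm of Kearns and Schapire (1994) applies to them. Theorem 4.1 needs just one more value.
4. Property (6) only controls correlations with the label. The weights $|\psi|$ would still reveal the tables through the distribution of $X$. The guards allow us to add examples with posterior probability $1/2$ that conceal this information.

## 5 Sparse noisy equations

### 5.1 Preliminaries

**Definition 5.1.** Let $k\ge3$, $\rho\in(0,1)$, and let $\sigma:[N]\to\mathbb F$ be uniformly random. An *equation* consists of $k$ independent uniform pairs $(i_j,a_j)\in[N]\times\mathbb F^*$ and a right-hand side.

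- In the *planted* case the right-hand side is $\sum_ja_j\sigma(i_j)+\xi$. The noise $\xi$ is set to $0$ with probability $\rho$ and is drawn uniformly from $\mathbb F$ otherwise.
- In the *null* case the right-hand side is uniform and independent of the pairs.

Equations are independent given $\sigma$. An algorithm solves $\mathrm{LIN}(k,\rho,q)$ if, for all large $N$, it identifies each of the two cases with probability at least $2/3$.

**Assumption 5.2** (for a given field size $q=q(N)$). For all $C',\delta>0$ there are $k\geq 3$ and a rational $\rho\in(0,1)$ such that $\mathrm{LIN}(k,\rho,q)$ cannot be solved with $N^{C'}$ equations in time $2^{N^{1-\delta}}$.

For $q=2$ the problem is known as sparse learning parity with noise, or noisy $k$-XOR (Feige, 2002; Alekhnovich, 2003). Dao et al. (2023) use it over general fields. Assumption 5.2 is a strong quantitative form of the usual conjecture. It says that the known trade-off between equations and time (Raghavendra et al., 2017) is qualitatively optimal. Sum-of-squares lower bounds support this; see Kothari et al. (2017) and, for larger fields, Kocurek and Manohar (2025).

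### 5.2 Main result

We consider two regimes:

(a) $q$ is the power of 2 with $\log^2N\le q<2\log^2N$, and $r=1$.

(b) $q=2$ and $r=3$.

**Theorem 5.3.** Fix $C\ge1$. Suppose that some learner has accuracy $1/n$, uses at most $n^C$ examples and runs in time $T(n)$. Then, in both regimes, for every fixed $k\ge3$ and rational $\rho\in(0,1)$, the problem $\mathrm{LIN}(k,\rho,q)$ can be solved with $N^{rC+2}$ equations in time $N^{O(1)}\,T(n)$, where $n=N^{r+o(1)}$.

The proof is given in Appendix A.2. The essential point is that the exponent $rC+2$ does not depend on $k$.

**Corollary 5.4.** Consider learners with accuracy $1/n$ that use polynomially many examples, and let $\delta>0$.

(i) Under Assumption 5.2 in regime (a), no such learner runs in time $2^{n^{1-\delta}}$.

(ii) Under Assumption 5.2 for $q=2$, no such learner runs in time $2^{n^{1/3-\delta}}$.

(iii) If Assumption 5.2 holds for $q=2$ with polynomial time in place of $2^{N^{1-\delta}}$, then no such learner runs in polynomial time.

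*Proof.* We may assume $\delta<1/3$. If $T(n)=2^{n^{1/r-\delta}}$, the algorithm of Theorem 5.3 takes time at most $2^{N^{1-\delta/2}}$ for large $N$. This holds for every $k$ and $\rho$, which contradicts Assumption 5.2 with $C'=rC+2$. If $T$ is a polynomial, the algorithm takes polynomial time. ∎

**Remark 5.5.** The proof of Theorem 5.3 shows somewhat more.

1. The lists involved begin with outputs $1/2$. They continue with outputs $\frac12+\frac\kappa4(-\frac12)^l$ for $l=m,m-1,\dots,0$, where $\kappa>0$. The distance from $1/2$ thus never decreases along the list. Hardness therefore arises when the ordering condition of Kearns and Schapire (1994) is simply reversed.
2. Accuracy $1/n$ can be replaced by $n^{-c}$ for any fixed $c>0$.

## 6 Conclusions

Probabilistic decision lists have small sample complexity, and the deterministic and converging ones can be learned efficiently. We have shown that the general class behaves very differently. With polynomial amounts of data, exhaustive search is close to optimal. This holds unconditionally for statistical queries, and for arbitrary learners under Assumption 5.2 over fields of polylogarithmic size.

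Our results do not determine the running time when examples are unlimited, where Remark 2.4 gives a subexponential algorithm. They also do not cover learners with constant accuracy.

## A Proofs

### A.1 Proof of Theorem 4.1

We cancel the Fourier coefficients of low weight by mixing, in the manner of Alon et al. (2003). Queries are then controlled by hypercontractivity, as in Feldman et al. (2015).

**Parameters.** Write $L=\log n$ and $\tau=n^{-C}$. In Definition 3.3 take
$$d=\Big\lfloor\frac{L}{8\log L}\Big\rfloor,\qquad r=\lambda=1,\qquad G=2d+1,\qquad L^3\le q<2L^3,\qquad N=\Big\lfloor\frac n{Dq^2}\Big\rfloor .$$
Then (4) holds, $m=q-1$ and $M=q^K$. The condition $p\ge2$ implies $\tau\ge2^{-L^2}$. Hence, for large $n$ and uniformly in $C$,
$$D\le L^2,\qquad N\ge\frac n{8L^8},\qquad (Dq)^d\le L^{6d}\le n^{3/4},\qquad L^{9d}\ge n,\qquad M2^{-m}\le\frac\tau2. \tag{7}$$
Put $\alpha=n^{-3/4}$. A vector of weight at most $j$ is a sum of $j$ vectors of weight at most one. So there are at most $(Dq)^j$ such vectors.

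**The distributions.** The function
$$\pi(u)=q^D\,\mathbf 1\{z=0\}\,|\psi(s)|/\|\psi\|_1$$
is a probability density relative to the uniform distribution. Its Fourier coefficients are therefore at most $1$ in absolute value. Let $\pi_{\rm low}=\sum_{|\gamma|\le d}\hat\pi(\gamma)\chi_\gamma$. By (7), $|\alpha\pi_{\rm low}|\le1$.

Let $\gamma^*$ equal $1$ on the guards and $0$ elsewhere, and define
$$Q(u,y)=\alpha\,\pi(u)\big(1+y(-1)^{v(s)}\big)+\big(1-\chi_{\gamma^*}(u)\big)\big(1-\alpha\pi_{\rm low}(u)\big)\ \ge\ 0. \tag{8}$$
Expanding and using (2) gives
$$Q=1+\alpha(\pi-\pi_{\rm low})-\chi_{\gamma^*}(1-\alpha\pi_{\rm low})+\frac{\alpha\,q^D}{\|\psi\|_1}\,y\,\mathbf 1\{z=0\}\,\psi(s). \tag{9}$$
The second term contains only weights greater than $d$. So does the third, since $|\gamma^*|=2d+1$. The last term is odd in $y$. Hence $Q$ has mean $1$.

For tables $\sigma=(\sigma_e)$, let $P_\sigma$ be the distribution of the triples and $Y$ with density $Q(u,y)$. Let $P_0$ be the uniform distribution.

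The first summand of (8) vanishes for $z\ne0$, and the second vanishes for $z=0$. By (5), $P_\sigma[Y=1\mid X]$ equals $1/2$ for $z\ne0$ and $(1+(-1)^{v(s)})/2$ for $z=0$. By Lemma 3.4, Assumption 2.1 holds with values in $\{0,1/2,1\}$. Moreover,
$$E_\sigma\big|E_\sigma[Y\mid X]\big|=P_\sigma[z=0]=\alpha. \tag{10}$$

Let $Q'$ be obtained from (9) by replacing the factor $\psi(s)$ in the last term with $\Psi(s)$. By Proposition 3.2 and (7), $E_0|Q-Q'|\le\tau/2$. By (6), for each $y$ the function $Q'(\cdot,y)-1$ contains only weights greater than $d$. Its coefficients are bounded in absolute value by $2E_0|Q'|\le3$.

**A single query.** Draw all entries of all tables independently and uniformly. Fix a query $g$ and put $\Delta(\sigma)=E_0[g\,(Q'-1)]$. Then
$$|E_\sigma g-E_0g-\Delta(\sigma)|\le\tau/2. \tag{11}$$

Fix $\gamma$ of weight $j$, the label $y$, and all $a_e$ and $b_e$. Average $g\,\chi_\gamma(u)$ over the indices $i_e$. The result is a multilinear polynomial of degree $j$ in the independent uniform signs
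$$\chi(\gamma_ea_e\sigma_e(i)),\qquad \gamma_e\ne0,\quad i\in[N].$$
It has at most $N^j$ coefficients, each of absolute value at most $N^{-j}$. Its $L_2$ norm as a function of $\sigma$ is therefore at most $N^{-j/2}$.

For $p\ge2$, the $L_p$ norm of a polynomial of degree $j$ in independent uniform signs is at most $(p-1)^{j/2}$ times its $L_2$ norm (O'Donnell, 2014, Theorem 9.21). We average over $y$, $a$ and $b$, sum over $\gamma$, and apply Minkowski's inequality to obtain
$$\big(E|\Delta|^p\big)^{1/p}\le3\sum_{j>d}\theta^j,\qquad\text{where }\theta=Dq\sqrt{p/N}.$$
By (7), $\theta\le6L^{-9C-3}\le L^{-9C}/16$ for large $n$. The right-hand side is thus at most
$$\theta^d/5\le L^{-9Cd}/5\le\tau/4.$$
Markov's inequality and (11) now give
$$\Pr_\sigma\big[\,|E_\sigma g-E_0g|>\tau\,\big]\le2^{-p}. \tag{12}$$

**The learner.** Suppose the learner makes at most $t$ queries. Let the oracle answer $E_0g$ whenever this is within tolerance, and $E_\sigma g$ otherwise.

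Fix the internal randomness of the learner and consider the run in which every answer is $E_0g$. Its queries and its output $h$, if there is one, do not depend on $\sigma$. Apply (12) to these queries and to $y\,h(x)$. With probability at least $1-(t+1)2^{-p}$ over $\sigma$, this run is the actual run and
$$E_\sigma[Yh(X)]\le\tau\le1/n<\alpha-2/n.$$
By (1) and (10), the learner then fails. Averaging over its randomness yields $(t+1)2^{-p}\ge2/3$, which proves the theorem. ∎

### A.2 Proof of Theorem 5.3

We build two sources of examples. The first supplies the numerator in (5). The second has uninformative labels and adjusts the denominator, so that the ratio depends on the shares essentially only through $v(s)$.

**Parameters.** Take $d=k^2$. Let $\lambda=1$ in regime (a) and $\lambda=\lceil(\log N)^{2/5}\rceil$ in regime (b). There are $W=Kr\lambda$ share slots, and $M=q^W$. Let $t$ be the least integer with
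$$Wq\,e^{-t\rho^2/2}\le\frac1{100M}. \tag{13}$$
Then $t=O(\log M)$. For each share slot reserve $t$ rows of $k-1$ guards, so that $G=Wt(k-1)$. Let $n$ be the right-hand side of (4).

We have $D\log q=O((\log\log N)^2)$ in regime (a) and $D\log q=O((\log N)^{4/5})$ in regime (b). In both regimes $m\ge(\log N)^{6/5}$ for large $N$. Hence
$$M\le q^D=N^{o(1)},\qquad \rho^D=N^{-o(1)},\qquad M2^{-m}=N^{-\omega(1)},\qquad N\le n=N^{r+o(1)}. \tag{14}$$

All slots use the unknown table $\sigma$ of Definition 5.1. Until the last step we consider the planted case, condition on $\sigma$, and assume that the single value $\sigma(1)$ is known. No equation is used twice.

**Step 1: Observing a character.** We can produce an equation with $k-1$ independent uniform pairs. To do so, wait for an equation with $i_1=1$ and subtract $a_1\sigma(1)$ from its right-hand side.

Every integer greater than $k^2$ is a sum of terms equal to $k$ or $k-1$. So if $|\gamma|>d$, we can fix a partition of the support of $\gamma$ into $j(\gamma)\le D$ blocks of these sizes.

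For each block take an equation of matching length and assign its pairs to the slots of the block. If the pair $(i,a)$ is assigned to slot $e$, set $(i_e,a_e)=(i,a/\gamma_e)$. Draw all remaining entries of all triples independently and uniformly. The triples are then independent and uniform.

Add $\sum_e\gamma_eb_e$ to the sum of the right-hand sides. The result is $\sum_e\gamma_eu_e$ plus $j(\gamma)$ independent noise terms. Since $E\chi(\xi)=\rho$, applying $\chi$ gives a sign $O$ with
$$E[O\mid\text{triples}]=\rho^{\,j(\gamma)}\chi_\gamma(u). \tag{15}$$

**Step 2: The first source.** Put $\kappa=\rho^D/(4M^2)$. Choose $\gamma$ with $|\gamma|>d$ with probability $\kappa\,|\hat R(\gamma)|\,\rho^{-j(\gamma)}$. By (6), each of these numbers is at most $q^{-D}$, so their sum is at most $1$. Run Step 1 and set $Y=\operatorname{sign}(\hat R(\gamma))\,O$. With the remaining probability, output uniform triples and an independent uniform label.

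By (6) and (15), the output has density
$$1+y\,\kappa\,R(u). \tag{16}$$

**Step 3: The second source.** Draw the triples of the share slots independently and uniformly. For each share slot $e$ and each of its $t$ rows, proceed as follows:

1. Wait for an equation whose first pair is $(i_e,a_e)$.
2. Assign its other $k-1$ pairs to the guards of the row, and draw the $b$-entries of these guards uniformly.
3. Add $b_e$ and these $b$-entries to the right-hand side. Call the result a *reading* of slot $e$.

Again all triples are independent and uniform. A reading equals $u_e$, plus the hidden values of the guards in its row, plus independent noise. For each share slot take the most frequent of its readings, breaking ties in a fixed order. Call the resulting vector $\hat s\in\Sigma^K$.

Given the triples, the law of $\hat s$ depends only on $u$. For $z=0$ denote it by $\Lambda(s,\cdot)$. The stochastic matrix $\Lambda$ does not depend on $\sigma$.

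Suppose $z=0$, and fix a share slot and a wrong value. The count of the correct value minus the count of the wrong value is a sum of $t$ independent variables in $[-1,1]$ with mean $\rho$. By Hoeffding's inequality it is non-positive with probability at most $e^{-t\rho^2/2}$. A union bound and (13) give $\Lambda(s,s)\ge1-1/(100M)$.

Thus $\mathrm{Id}-\Lambda$ has norm at most $1/(50M)$ as an operator for the maximum norm. In particular $\Lambda$ is invertible, and we may define
$$\beta=\Lambda^{-1}(2\varphi-1).$$
As $1\le2\varphi-1\le6M$, the Neumann series gives
$$\max_s|\beta(s)-(2\varphi(s)-1)|\le\frac{6M}{50M-1}<1.$$
Hence $0\le\beta\le7M$. The non-negative function $H(u)=E[\beta(\hat s)\mid\text{triples}]$ satisfies
$$H(s,0)=2\varphi(s)-1. \tag{17}$$

**Step 4: Mixing.** A *trial* starts with a fair coin toss.

- On heads, run Step 2 and accept its output with probability $1/(7M)$.
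- On tails, run Step 3, attach an independent uniform label, and accept with probability $\beta(\hat s)/(7M)$.

An example is generated by repeating trials until one is accepted. By (16), the accepted output of one trial has sub-probability density
$$\frac{1+H(u)+y\,\kappa\,R(u)}{14M}. \tag{18}$$
So a trial is accepted with probability at least $1/(14M)$. By (5) and (17), the generated examples satisfy
$$E[Y\mid X]=\mathbf 1\{z=0\}\,\frac{\kappa\,\Psi(s)}{2\varphi(s)}.$$

Let $P^*$ have the same distribution of $X$, but with
$$E^*[Y\mid X]=\mathbf 1\{z=0\}\,\frac{\kappa\,\psi(s)}{2\varphi(s)}=\mathbf 1\{z=0\}\,\frac\kappa2\Big(-\frac12\Big)^{v(s)}.$$
By Lemma 3.4, $P^*$ satisfies Assumption 2.1. By Proposition 3.2, its total variation distance from the law of a generated example is at most $M2^{-m}=N^{-\omega(1)}$. Polynomially many generated examples can therefore be coupled with independent draws from $P^*$ so that all of them agree with probability $1-o(1)$.

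By (18), $P^*[u=0]\ge q^{-D}/(14M)$. Since $v(0)=0$, (14) yields
$$E^*\big|E^*[Y\mid X]\big|\ \ge\ \frac{\kappa\,q^{-D}}{28M}\ =\ N^{-o(1)}. \tag{19}$$

**Step 5: The test.** For each of the $q$ possible values of $\sigma(1)$, carry out the following twice. Run the learner on generated examples to obtain $h$, and compute the mean of $Yh(X)$ on $N$ further generated examples. Report 'planted' if any of the $2q$ means is at least $N^{-1/3}$. Otherwise report 'null'.

In the planted case, consider the correct value of $\sigma(1)$. By (1), (19) and the coupling, with probability at least $8/9-o(1)$ one of the two classifiers satisfies
$$E^*[Yh(X)]\ \ge\ N^{-o(1)}-2/n\ \ge\ 2N^{-1/3}.$$
By Hoeffding's inequality, it then passes the test with probability $1-o(1)$.

In the null case, the sign $O$ of Step 1 is uniform and independent of the triples, whichever value is tried for $\sigma(1)$. The acceptance decisions in Step 4 do not involve the label. So each generated label is uniform and independent of its features. By Hoeffding's inequality, 'planted' is reported with probability at most $2q\exp(-N^{1/3}/2)=o(1)$.

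It remains to count resources.

- By (14) and Proposition 3.2, the arrays $\Psi$, $\varphi$, $\hat R$, $\Lambda$ and $\beta$ can be computed in exact rational arithmetic in time $N^{o(1)}$. For $\Lambda$, enumerate the $q^{Wt}\le q^D$ noise patterns.
- A trial consumes at most $DNq$ equations on average, and an example takes at most $14M$ trials on average.
- The test needs at most $2q(n^C+N)$ examples. The expected number of equations is therefore at most $N^{rC+1+o(1)}$.

Stop the procedure if it asks for more than $N^{rC+2}$ equations, or if generating the examples exceeds a sufficiently large polynomial time limit. By Markov's inequality this happens with probability $o(1)$. The total running time is then $N^{O(1)}T(n)$, and for large $N$ both cases are identified with probability at least $2/3$. ∎
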